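\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Power Grid Reliability Estimation at the Optimal Rate\\ via Adaptive Subspace Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grids with a large share of wind and solar generation must be checked routinely for the risk that a forecast error breaks an operating limit. In the direct current model with Gaussian errors, this risk is the probability $\Pi$ that a Gaussian vector violates at least one of $J$ linear constraints. Importance samplers estimate it from $N$ power flow solutions with a relative error that decays as $N^{-1/2}$, and their guarantees deteriorate polynomially with $J$. In this paper, we determine the best error that any method can reach with $N$ forward or adjoint solutions. It is of order $\log(J/\Pi)/N$, from a polylogarithmic value of $N$ up to a constant fraction of the size of the model. We attain this rate with an unbiased estimator that needs no assumption on the network, the covariance, or the correlations between constraints. The estimator samples critical constraints from pilot models, treats their span exactly, and replaces all other directions by a random subspace. We prove a matching lower bound for all adaptive methods, and show that non-adaptive methods cannot improve on the Monte-Carlo rate.
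\end{abstract}

\section{Introduction}\label{sec:intro}

The output of a renewable plant is known only up to a forecast error, so a dispatch that meets every limit on paper can overload a line in operation. The probability $\Pi$ of such a failure is small in a well-run grid and has to be estimated to relative accuracy. With linear power flow equations and Gaussian errors, $\Pi$ is the Gaussian measure of a union of $J$ half-spaces. The same quantity is the first-excursion probability of a linear structure under random load~\cite{au}, and the tail probability of the maximum of a Gaussian vector. In these applications a method is commonly judged by the number $N$ of times it evaluates the model.

Plain Monte-Carlo has relative error of order $(N\Pi)^{-1/2}$. General Gaussian integration routines~\cite{genz} need the full covariance of the constraints and can be inaccurate for rare failures~\cite{aloe}. The coverage method of Karp, Luby and Madras~\cite{klm} and the ALOE sampler of Owen, Maximov and Chertkov~\cite{aloe} draw from a mixture of Gaussians, each conditioned on one violated constraint. The relative error of ALOE is at most $\sqrt{J/(4N)}$, whatever the value of $\Pi$.

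Lukashevich and Maximov~\cite{lm} made the mixture adaptive, with the aim of obtaining a logarithmic dependence on $J$. They learn the mixture weights by mirror descent. The leading term of their variance bound is $V^*/N$, where $V^*$ is the variance of the best mixture, and the general guarantee for $V^*$ is the one inherited from ALOE. The factor $\sqrt{\log J}$ appears in a lower-order term, divided by a floor on the weights that cannot exceed $1/J$. Other adaptive methods select important constraints~\cite{azz} or important input directions~\cite{uribe,tong} and sample the rest, again at the rate $N^{-1/2}$. This leaves two questions: how must the number of evaluations depend on $J$, and how much can adaptivity gain?

This paper answers both. We construct an unbiased estimator $\hat\Pi$ that uses $N$ forward or adjoint evaluations and satisfies
\begin{equation}\label{eq:main}
\frac{\sqrt{\bV(\hat\Pi)}}{\Pi}\le C\,\frac{\Lambda}{N},\qquad \Lambda=\log\frac{J}{\Pi},
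\end{equation}
for every polytope with $\Pi\le1/4$ and every $N\ge C\Lambda^2\log\Lambda$. Here $C$ is an absolute constant. Relative accuracy $\eps$ therefore costs $O(\Lambda/\eps+\Lambda^2\log\Lambda)$ evaluations. We prove that the term $\Lambda/\eps$ is optimal jointly in $J$, $\Pi$ and $\eps$. When $J$ is polynomial in $1/\Pi$, the additive term is also necessary, up to powers of $\log\Lambda$. Finally, a method that fixes its evaluations in advance needs order $\log^2(1/\Pi)/\eps^2$ of them. To our knowledge, \eqref{eq:main} is the first dimension-free guarantee for general polytopes that beats the Monte-Carlo rate.

The closest precedent is Hutch++ of Meyer, Musco, Musco and Woodruff~\cite{hutch}. It estimates the trace of a positive semidefinite matrix from $O(1/\eps)$ products by treating a dominant subspace exactly and sampling the remainder. We borrow that plan. A failure probability, however, is not a function of the singular values of the model, and the subspace that controls its variance depends on how the constraints overlap. Our analysis also draws on three other lines of work. Restricting a set to a random subspace generalizes directional simulation~\cite{bjer}; it was analyzed through hypercontractivity by Klartag and Regev~\cite{kr}, and Grupel~\cite{grupel} bounded its variance in every dimension. Our estimates for the facets of a polytope combine the cones and prisms of Nazarov~\cite{naz}, and refine the bound on total convex influence in~\cite{dns} to individual facets. The row sampling argument follows Frieze, Kannan and Vempala~\cite{fkv}.

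Section~\ref{sec:setup} states the problem and the cost model. Section~\ref{sec:est} presents the estimator and proves~\eqref{eq:main}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Background and Problem Setup}\label{sec:setup}

In the direct current model, the generation and phase angle limits are linear inequalities $\omega_i^\top p\le b_i$, $1\le i\le J$, in the vector $p$ of injections~\cite{lm}. Write $p=\mu+LZ$, where $Z\sim\cN(0,I_n)$ and $LL^\top$ is the covariance of the forecast error. We assume that the forecast $\mu$ is strictly feasible. Dividing each constraint by its margin gives the $J\times n$ matrix $A$ with rows
\[
a_i=L^\top\omega_i/(b_i-\omega_i^\top\mu).
\]
The reliability polytope, the failure set and the failure probability are
\[
P=\{z: a_i^\top z\le1\ \text{for all } i\},\qquad F=\bR^n\setminus P,\qquad \Pi=\gamma(F),
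\]
where $\gamma$ is the standard Gaussian measure. Throughout, $0<\Pi\le1/4$, so that $\Lambda\ge\log4$. Nothing else is assumed about $A$.

The matrix $A$ is typically dense and is available through a solver. A \emph{query} returns either $Av$ or $A^\top v$ for a vector $v$ of our choice. The first is a power flow solution and the second is an adjoint solution; each takes one solve with the admittance matrix. Checking one sample of Monte-Carlo, of ALOE, or of the method of~\cite{lm} is one query. We use exact real arithmetic. In operation counts, a one-dimensional integral or a draw from an explicit one-dimensional density has unit cost.

Table~\ref{tab:notation} lists the notation. The letters $c,C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. A Gaussian matrix has independent $\cN(0,1)$ entries.

\begin{table}[t]
\centering
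\caption{Main notation.}\label{tab:notation}
\begin{tabular}{l|l|l|l}
$J$, $n$ & numbers of constraints and of noise sources & $K_i$, $q_i$ & failure cell and its probability\\
$N$ & number of queries & $S_i$, $s_i$ & facet and its Gaussian area\\
$\Pi$, $\Lambda$ & failure probability, $\log(J/\Pi)$ & $\nu_i$, $\tau_i$ & $a_i/|a_i|$ and $1/|a_i|$\\
$\varphi$, $\tail$ & standard normal density and upper tail & $D_{U,G}$ & reduced distribution\\
$\bV$, $\kl$ & variance, Kullback--Leibler divergence & $x_i$ & sampling weight of constraint $i$
\end{tabular}
\end{table}

We use four standard facts. For $\rho\in[-1,1]$, let $Z$ and $Z_\rho$ be jointly Gaussian standard vectors with cross-covariance $\rho I$.

\emph{(F1) Hermite expansion and hypercontractivity}~\cite[Ch.~11]{odonnell}. For $f\in L^2(\gamma)$ one has $\bE f(Z)f(Z_\rho)=\sum_{j\ge0}c_j\rho^j$, where $c_j\ge0$, $c_0=(\bE f)^2$ and $\sum_jc_j=\bE f^2$. For every Borel set $B$,
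\[
\bP(Z\in B,\ Z_\rho\in B)\le\gamma(B)^{2/(1+|\rho|)}.
\]

\emph{(F2) Poincar\'e and Brascamp--Lieb inequalities}~\cite{bl}. If $f$ is Lipschitz, then $\bV f(Z)\le\bE|\nabla f(Z)|^2$. The covariance of $Z$ conditioned on a convex set of positive measure is at most $I$.

\emph{(F3) Random directions.} The inner product $\rho$ of two independent uniform unit vectors in $\bR^k$ is symmetric, and its even moments are at most those of $\cN(0,1/k)$. Hence $\bP(|\rho|>1/2)\le2e^{-k/8}$ and, by the Cauchy--Schwarz inequality,
\[
\bE\,|\rho|^je^{\eta|\rho|}\le3k^{-j/2}e^{\eta^2/k},\qquad \eta\ge0,\quad j=0,1,2.
\]

\emph{(F4) Normal hazard rate.} The ratio $\varphi/\tail$ is increasing on $\bR$, and $t\le\varphi(t)/\tail(t)\le t+1$ for $t\ge0$.

\section{Failure Probability Estimation}\label{sec:est}

\subsection{One Constraint}

For $J=1$ we have $\Pi=\tail(1/|a_1|)$. Random forward queries estimate $|a_1|$ at the rate $N^{-1/2}$, while a single adjoint query returns $a_1$ and gives $\Pi$ exactly. With many constraints we cannot afford an adjoint query for each. The idea of the estimator is that the errors left by forward queries average out across constraints, except along directions shared by many of the constraints that cause failures. A sample of those constraints reveals the shared directions.

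\subsection{Many Constraints}

With $\min\{n,J\}$ queries one can read all of $A$, so we assume $N<\min\{n,J\}$ in this section.

Let $U$ be an $n\times r$ matrix with orthonormal columns, let $Q=I-UU^\top$, and let $G$ be an $n\times k$ matrix. The \emph{reduced distribution} $D_{U,G}$ is the law of
\[
\zeta=Uy+QGu,
\]
where $y\sim\cN(0,I_r)$ and $u$ is an independent uniform unit vector in $\bR^k$. We write $D_G$ when $r=0$. Once $AU$ and $AQG$ are known, $A\zeta$ can be evaluated without queries.

For a Borel set $B$, put $f_U(z)=\bP(Uy+Qz\in B)$, so that $D_{U,G}(B)=\bE_uf_U(Gu)$. If $G$ is Gaussian and $u,u'$ are fixed unit vectors, then $(Gu,Gu')$ has the law of $(Z,Z_\rho)$ with $\rho=u^\top u'$. Therefore, with $\rho$ as in (F3),
\begin{equation}\label{eq:moments}
\bE_G\,D_{U,G}(B)=\gamma(B),\qquad
\bE_G\,D_{U,G}(B)^2=\bE_\rho\,\bE\,f_U(Z)f_U(Z_\rho).
\end{equation}

Inside a reduced model we use the coverage method of~\cite{klm}, combined with the exponential clocks of Huber~\cite{huber}.

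\begin{lemma}\label{lem:cover}
Suppose that $AU$ and $AQG$ are known and $r+k\le N$. Let $\theta=D_{U,G}(F)$ and $M\ge3$. With no queries and $O(MJN)$ expected operations, one can compute an estimate with mean $\theta$ and variance $\theta^2/(M-2)$. If $\theta>0$, one also obtains $M$ independent copies of $A\zeta$ conditioned on $\zeta\in F$.
\end{lemma}
\begin{proof}
The variable $a_i^\top\zeta$ is the sum of a normal variable and a multiple of one coordinate of $u$ in a suitable basis. Computing $w_i=\bP(a_i^\top\zeta>1)$, and sampling $(y,u)$ given this event, thus reduce to one-dimensional operations and $O(N)$ further work. Put $w=\sum_iw_i\le J\theta$. If $w=0$, return $0$.

A trial draws $i$ with probability $w_i/w$ and then $(y,u)$ given $a_i^\top\zeta>1$. It tests the constraints in a fresh uniformly random order until it finds a violated one, and accepts if that constraint is $i$. Let $v(\zeta)$ be the number of violated constraints. The trial point has density $v/w$ with respect to $D_{U,G}$ and is accepted with probability $1/v$. Hence a trial is accepted with probability $\theta/w$, and accepted points have the required conditional law.

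The expected number of tests in a trial is $\bE[(J+1)/(v+1)]\le(J+1)\theta/w$. By Wald's identity, $M$ acceptances take on average at most $MJ$ trials and $M(J+1)$ tests, each of cost $O(N)$.

Give every trial an independent exponential duration of rate $w$. The acceptances then form a Poisson process of rate $\theta$, so the time $t_M$ of the $M$th one has the gamma law with shape $M$ and rate $\theta$. The estimate $(M-1)/t_M$ has the stated mean and variance.
\end{proof}

It remains to choose $U$. For $z\in F$, the \emph{most overloaded} constraint is the smallest index that maximizes $a_i^\top z$. Let $K_i\subseteq F$ be the set on which this index is $i$, and let $q_i=\gamma(K_i)$. The cells $K_i$ are convex and partition $F$, so $\sum_iq_i=\Pi$. The weights we want are $q_i/\Pi$. Unlike the ALOE weights, they do not overcount a group of nearly identical constraints. We approximate them using pilot matrices $G_1,\dots,G_T$:
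\begin{equation}\label{eq:weights}
x_i=\frac1T\sum_{t=1}^T\frac{D_{G_t}(K_i)}{D_{G_t}(F)},
\end{equation}
where a ratio with zero denominator is replaced by $1/J$. The weights are never computed. To draw an index from them, choose $t$ uniformly, draw one failure from $D_{G_t}$ by Lemma~\ref{lem:cover}, and report its most overloaded constraint. If $D_{G_t}(F)=0$, report a uniform index.

\begin{algorithm}[H]
\caption{Adaptive subspace sampling}\label{alg:main}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE A budget $N$. Put $k=\lfloor N/4\rfloor$, $T=\lceil2\log N\rceil$ and $k_0=\lfloor k/T\rfloor$; we require $k_0\ge2$.
\ENSURE An estimate $\hat\Pi$.
\STATE Draw independent $n\times k_0$ Gaussian matrices $G_1,\dots,G_T$ and query $AG_1,\dots,AG_T$.
\STATE Draw $i_1,\dots,i_k$ independently from the weights~\eqref{eq:weights}.
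\STATE Obtain $a_{i_1},\dots,a_{i_k}$ by adjoint queries. Let $U$ be an orthonormal basis of their span.
\STATE Draw a fresh $n\times k$ Gaussian matrix $G$ and query $AU$ and $AQG$.
\RETURN the estimate of $D_{U,G}(F)$ given by Lemma~\ref{lem:cover} with $M=N^2+2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unbiased}
Algorithm~\ref{alg:main} makes at most $N$ queries, in three batches, and $O(JN^3+nN^2)$ other operations in expectation. Its output satisfies $\bE\hat\Pi=\Pi$.
\end{theorem}
\begin{proof}
Steps 1, 3 and 4 use at most $k$, $k$ and $2k$ queries. Forming $U$ and $QG$ costs $O(nN^2)$, and Lemma~\ref{lem:cover} bounds the rest. Since $G$ is independent of $U$, Lemma~\ref{lem:cover} and~\eqref{eq:moments} give $\bE[\hat\Pi\mid U]=\Pi$.
\end{proof}

\subsection{Geometry of the Sampling Weights}

The variance of the estimator is governed by the facets of $P$, whereas the algorithm samples cells of $F$. We now compare the two. A zero row, or a repetition of an earlier row, has an empty cell and does not affect $P$. Such indices are omitted from all sums in the rest of this section.

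Put $\tau_i=1/|a_i|$ and $\nu_i=a_i/|a_i|$. Since $\tail(\tau_i)\le\Pi\le1/4$, we have $\tau_i\ge2/3$. The set $S_i=\{z\in P:a_i^\top z=1\}$ has the form $\tau_i\nu_i+B_i$, where $B_i\subseteq\nu_i^\perp$ may be empty. Its Gaussian area, the integral of the Gaussian density over $S_i$, is
\[
s_i=\varphi(\tau_i)\,\gamma_{n-1}(B_i),
\]
where $\gamma_{n-1}$ is the standard Gaussian measure on $\nu_i^\perp$. Call $i$ \emph{significant} if $s_i\ge e^{-3\Lambda}$, and let $\mathcal S$ be the set of significant indices.

\begin{lemma}\label{lem:facets}
Every $i\in\mathcal S$ has $q_i\ge e^{-8\Lambda}$, and
\[
\sum_{i\in\mathcal S}\frac{s_i^2}{q_i}\le48\,\Lambda\,\Pi.
\]
\end{lemma}
\begin{proof}
We prove one bound with a factor $\tau_i$ and one with a factor $1/\tau_i$, and multiply them.

Let $s_i>0$. Up to a null set, $K_i$ is the truncated cone $\{tz:t>1,\ z\in S_i\}$, so $q_i>0$. Apply the divergence theorem on this cone to the field $z\,e^{-|z|^2/2}$. The lateral faces lie in hyperplanes through the origin and carry no flux. The base $S_i$ has outer normal $-\nu_i$, and $\nu_i^\top z=\tau_i$ on it. Thus
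\[
\tau_is_i=\int_{K_i}(|z|^2-n)\,d\gamma(z).
\]
Let $m=\bE[Z\mid Z\in K_i]$. As $K_i$ is convex, (F2) bounds the right-hand side by $q_i|m|^2$. Jensen's inequality gives $e^{|m|^2}\le\bE[e^{m^\top Z}\mid Z\in K_i]\le e^{|m|^2/2}/q_i$. Therefore
\begin{equation}\label{eq:cone}
\tau_is_i\le2q_i\log(1/q_i).
\end{equation}
In particular $s_i\le3\sqrt{q_i}$. For $i\in\mathcal S$ this yields $q_i\ge e^{-6\Lambda}/9\ge e^{-8\Lambda}$, and then~\eqref{eq:cone} gives $\tau_is_i/q_i\le16\Lambda$.

Next consider the prisms $\{z+t\nu_i:z\in S_i,\ t>0\}\subseteq F$. The point of $P$ nearest to $z+t\nu_i$ is $z$. A point of a prism therefore determines $z$ and $\nu_i$, and hence $a_i$, so the prisms are disjoint. By (F4), the $i$th prism has measure
\[
\tail(\tau_i)\gamma_{n-1}(B_i)\ge\frac{s_i}{\tau_i+1}\ge\frac{s_i}{3\tau_i}.
\]
Hence $\sum_is_i/\tau_i\le3\Pi$. The lemma follows from $s_i^2/q_i=(\tau_is_i/q_i)(s_i/\tau_i)$.
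\end{proof}

\begin{lemma}\label{lem:pilot}
There is an absolute constant $C_0$ such that, if $N\ge C_0\Lambda^2\log\Lambda$, then
\[
\bP\bigl(x_i<q_i/(8\Pi)\bigr)\le1/N\qquad\text{for every } i\in\mathcal S.
\]
\end{lemma}
\begin{proof}
Let $B$ be $K_i$ or $F$, so that $\gamma(B)\ge e^{-8\Lambda}$. By~\eqref{eq:moments} with $r=0$, (F1), the inequality $e^t\le1+te^t$, and (F3),
\[
\frac{\bE D_{G_t}(B)^2}{\gamma(B)^2}\le\bE e^{16\Lambda|\rho|}\le1+\frac{48\Lambda}{\sqrt{k_0}}\,e^{256\Lambda^2/k_0}.
\]
Since $k_0\ge cN/\log N$, a large $C_0$ makes the right-hand side at most $1.01$. By Chebyshev's inequality, the two bounds $D_{G_t}(K_i)\ge q_i/2$ and $D_{G_t}(F)\le2\Pi$ hold together except with probability $1/20$. The probability that they fail for at least half of the pilots is at most $2^T20^{-T/2}\le1/N$. Otherwise~\eqref{eq:weights} gives $x_i\ge q_i/(8\Pi)$.
\end{proof}

\subsection{Variance of the Estimator}

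From now on $f_U$ is defined with $B=F$. Put
\[
\Delta(\rho)=\bE\,f_U(Z)f_U(Z_\rho)-\Pi^2,
\]
where the expectation includes the random $U$ of Algorithm~\ref{alg:main}. The variance will contain two factors $1/N$. The first comes from the sampled rows and is the subject of the next lemma. Its proof applies hypercontractivity to each piece of a gradient separately, as in Talagrand's variance inequality~\cite{tal}.

\begin{lemma}\label{lem:deflate}
If $N\ge C_0\Lambda^2\log\Lambda$ and $0<\rho\le1/2$, then $\Delta(\rho)\le C\rho\Lambda e^{6\rho\Lambda}\,\Pi^2/N$.
\end{lemma}
\begin{proof}
Let $h(z)=\bP(\sqrt\rho\,z+\sqrt{1-\rho}\,Z\in F)$ and $h_U(z)=\bE_yh(Uy+Qz)$. Then $h_U(z)=\bE f_U(\sqrt\rho\,z+\sqrt{1-\rho}\,Z)$. For fixed $U$ it follows that
\[
\bE f_U(Z)f_U(Z_\rho)-\Pi^2=\bV h_U(Z)\le\bE|Q\nabla h(Z)|^2,
\]
where we used (F2) and Jensen's inequality.

The function $1-h(z)$ is the integral over $P$ of the $\cN(\sqrt\rho\,z,(1-\rho)I)$ density. By the divergence theorem, $\nabla h=\sqrt\rho\sum_i\nu_ig_i$, where $g_i(z)$ is the integral of that density over $S_i$. Write $\Gamma_i=\nu_ig_i$, and let $\|\cdot\|$ be the $L^2(\gamma)$ norm of a scalar or vector function. We have shown that
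\begin{equation}\label{eq:poincare}
\Delta(\rho)\le\rho\,\bE\Bigl\|Q\sum_i\Gamma_i\Bigr\|^2 .
\end{equation}

The function $g_i$ is a product of a function of $\nu_i^\top z$ and a function of the projection of $z$ onto $\nu_i^\perp$. The mean square of the first factor is the standard bivariate normal density with correlation $\rho$ at $(\tau_i,\tau_i)$. The mean square of the second is the probability that two $\rho$-correlated standard vectors in $\nu_i^\perp$ both lie in $B_i$. By (F1),
\begin{equation}\label{eq:gi}
\|\Gamma_i\|^2\le\frac{e^{-\tau_i^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\;\gamma_{n-1}(B_i)^{2/(1+\rho)}\le2s_i^{2/(1+\rho)}.
\end{equation}
For $i\in\mathcal S$ this is at most $2s_i^2e^{6\rho\Lambda}$. Lemma~\ref{lem:facets} therefore gives
\[
H:=\Pi\sum_{i\in\mathcal S}\frac{\|\Gamma_i\|^2}{q_i}\le96\,\Lambda\,\Pi^2e^{6\rho\Lambda}.
\]
Let $\mathcal G=\{i\in\mathcal S:x_i\ge q_i/(8\Pi)\}$. We split the sum in~\eqref{eq:poincare} into three parts.

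\emph{Indices in $\mathcal G$.} Condition on the pilots and put
\[
Y=\frac1k\sum_{l=1}^k1[i_l\in\mathcal G]\,\frac{\Gamma_{i_l}}{x_{i_l}}.
\]
This is an average of independent terms with mean $\sum_{\mathcal G}\Gamma_i$. Every sampled normal lies in the range of $U$, so $QY=0$. Hence
\[
\bE\Bigl\|Q\sum_{\mathcal G}\Gamma_i\Bigr\|^2\le\bE\Bigl\|\sum_{\mathcal G}\Gamma_i-Y\Bigr\|^2\le\frac1k\sum_{\mathcal G}\frac{\|\Gamma_i\|^2}{x_i}\le\frac{8H}{k}.
\]

\emph{Indices in $\mathcal S\setminus\mathcal G$.} The Cauchy--Schwarz inequality and Lemma~\ref{lem:pilot} give
\[
\bE\Bigl(\sum_{\mathcal S\setminus\mathcal G}\|\Gamma_i\|\Bigr)^2\le H\;\bE\sum_{\mathcal S\setminus\mathcal G}\frac{q_i}{\Pi}\le\frac HN.
\]

\emph{Indices outside $\mathcal S$.} By~\eqref{eq:gi}, each has $\|\Gamma_i\|\le\sqrt2\,s_i^{2/3}\le\sqrt2\,e^{-2\Lambda}$. The square of the sum of these norms is at most $2\Pi^4/J^2\le\Pi^2/N$.

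Substituting the three bounds into~\eqref{eq:poincare} proves the lemma.
\end{proof}

The second factor $1/N$ comes from the random subspace. The correlation $\rho$ in~\eqref{eq:moments} is symmetric, so the linear term of $\Delta$ cancels and the leading term is proportional to $\bE\rho^2=1/k$.

\begin{theorem}\label{thm:upper}
If $N\ge C_0\Lambda^2\log\Lambda$, then the output of Algorithm~\ref{alg:main} satisfies
\[
\bV(\hat\Pi)\le C\,\Pi^2\,\frac{\log^2(J/\Pi)}{N^2}.
\]
\end{theorem}
\begin{proof}
By (F1), $\Delta(\rho)=\sum_{j\ge1}c_j\rho^j$ with $c_j\ge0$ and $\sum_jc_j\le\Pi$. Let $\Delta_e(\rho)=\sum_{j\ge1}c_{2j}\rho^{2j}$ be its even part, and let $\theta=D_{U,G}(F)$. By~\eqref{eq:moments} and symmetry, $\bV(\theta)=\bE\Delta_e(\rho)$.

Put $\rho_0=1/(2\Lambda)\le1/2$. For $|\rho|\le\rho_0$ we have $\Delta_e(\rho)\le(\rho/\rho_0)^2\Delta(\rho_0)$. For $\rho_0<|\rho|\le1/2$ we have $\Delta_e(\rho)\le\Delta(|\rho|)$ and $\Lambda|\rho|\le2\Lambda^2\rho^2$. In both cases Lemma~\ref{lem:deflate} gives
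\[
\Delta_e(\rho)\le C\Lambda^2\rho^2e^{6\Lambda|\rho|}\,\Pi^2/N.
\]
For $|\rho|>1/2$ we use $\Delta_e(\rho)\le\Pi\le\Pi^2e^\Lambda$. Now (F3) yields
\[
\frac{\bV(\theta)}{\Pi^2}\le\frac{C\Lambda^2}{Nk}\,e^{36\Lambda^2/k}+2e^{\Lambda-k/8}\le\frac{C\Lambda^2}{N^2},
\]
because $k\ge N/5$ and, for large $C_0$, $k\ge36\Lambda^2$. Finally, Lemma~\ref{lem:cover} gives $\bV(\hat\Pi)=\bV(\theta)+\bE\theta^2/N^2$, and $\bE\theta^2\le C\Pi^2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Estimators and the Information in a Query}

Fix $0<\alpha\le1/8$ and $0<\eps\le1/4$, and put
\[
\lambda=\log(J/\alpha),\qquad\ell=\log(1/\alpha).
\]
A randomized estimator is \emph{$\eps$-accurate} if $\bP(|\hat\Pi-\Pi|\le\eps\Pi)\ge3/4$ for every $J\times n$ matrix with $\alpha\le\Pi\le1/4$. It may choose its queries adaptively and use unlimited computation. Let $N^*$ be the smallest query budget of an $\eps$-accurate estimator. Clearly $N^*\ge1$, since the values $\Pi=1/8$ and $\Pi=1/4$ must be told apart. Smaller matrices are padded with zeros below.

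Each lower bound turns an estimator into a test between two random matrices. If the test is correct with probability at least $0.7$ under each hypothesis, Pinsker's inequality shows that the two laws of its observations satisfy
\begin{equation}\label{eq:pinsker}
\kl\ge1/4.
\end{equation}
The following lemma bounds this divergence. The orthogonalization of adaptive queries in its proof is standard; see, for example,~\cite{swyz}.

\begin{lemma}\label{lem:kl}
Let $R$ be a $d\times d$ matrix with independent centered normal entries, of variance $1+\kappa$ in the rows of a set $E$ and of variance $1$ elsewhere, with $\kappa>0$. Let $\bP_E$ be the law of the observations of an algorithm that makes $N\le d$ queries to $R$. For every partition $E_1,\dots,E_m$ of the rows,
\[
\sum_{j=1}^m\kl(\bP_\varnothing\,\|\,\bP_{E_j})\le\kappa^2Nd/2.
\]
\end{lemma}
\begin{proof}
Condition on the random seed and view $R$ as a vector in $\bR^{d^2}$. A query returns $d$ linear functionals of it. After orthogonalizing them, and adding measurements if necessary, the algorithm observes $y=OR\in\bR^{Nd}$. Here $O=O(y)$ has orthonormal rows, and its $l$th row depends only on $y_1,\dots,y_{l-1}$.

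Given these earlier values, $y_l$ has the same conditional law as for a fixed design with the same first $l$ rows. The density of $\bP_E$ at $y$ is therefore the $\cN(0,I+\kappa M_E)$ density at $y$, where $M_E=O\,I_E\,O^\top$ and $I_E$ projects onto the rows in $E$. We have $0\preceq M_E\preceq I$ and $\sum_jM_{E_j}=I$. Thus
\begin{align*}
2\log\frac{d\bP_\varnothing}{d\bP_E}(y)&=\log\det(I+\kappa M_E)-y^\top\bigl(I-(I+\kappa M_E)^{-1}\bigr)y\\
&\le\kappa\tr M_E-(\kappa-\kappa^2)\,y^\top M_Ey.
\end{align*}
Summed over the partition, the last line equals $\kappa Nd-(\kappa-\kappa^2)|y|^2$. Under $\bP_\varnothing$ the vector $y$ is standard normal, so this has mean $\kappa^2Nd$.
\end{proof}

\subsection{Hard Cases}

\paragraph{Many comparable constraints}
In the first construction, rescaling the model by $1+\delta$ changes $\Pi$ by a relative amount of order $\delta\lambda$. We hide the scale in a $d\times d$ Gaussian matrix, where detecting a change of order $1/d$ takes order $d$ queries.

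\begin{theorem}\label{thm:lower}
If $\eps\le1/\lambda$ and $\min\{n,J\}\ge\lambda^2$, then $N^*\ge c\min\{n,J,\lambda/\eps\}$.
\end{theorem}
\begin{proof}
Put $d=\lfloor\min\{n,J,\lambda/\eps\}\rfloor-1$ and $J'=J-1$. We will fix a small constant $c_0$, then a large constant $K$, and then a large constant $d_0$. The constants $c,C$ within this proof do not depend on these three. We may assume $d\ge d_0$ and $N^*\le d$.

Let $\beta=c_0\alpha$ and $\delta=K/d$. Define $\tau$ by $J'\tail(\tau)=\beta$, and put $\tau'=(1+\delta)\tau$. We have $d\ge\lambda^2-2$, and $e^{-t^2}\le\tail(t)\le e^{-t^2/2}$ for $t\ge2$. Hence
\[
\tau\ge2,\qquad\tau^2\ge\lambda,\qquad\tau^4\le9d,\qquad\delta\tau^2\le1.
\]

Choose a $J'\times d$ matrix $V$ with unit rows $v_i$ such that
\begin{equation}\label{eq:frame}
\|V\|_{\rm op}^2\le CJ'/d,\qquad\sum_{i\ne j}e^{3\tau^2|v_i^\top v_j|}\le CJ'^2.
\end{equation}
Independent uniform rows have both properties with positive probability. Indeed, $\sqrt d\,\|V\|_{\rm op}\le\sqrt{J'}+C\sqrt d$ with probability at least $1-2e^{-d}$ by~\cite[Thm.~4.6.1]{vershynin}, and the second property follows from (F3) and Markov's inequality.

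For a $d\times d$ Gaussian matrix $R$ and $t\in\{\tau,\tau'\}$, put
\[
\Pi_t(R)=\bP_Z\bigl(\max_iv_i^\top RZ>t\sqrt d\bigr),\qquad m(t)=\bE\,\Pi_t(R).
\]
Let $\chi$ be $d^{-1/2}$ times the norm of an independent standard vector in $\bR^d$, and let $X_i=v_i^\top Z$. Then $m(t)=\bP(\chi\max_iX_i>t)$. Since $\bP(\chi>1+s)\le e^{-ds^2/2}$ and $\tau^4\le9d$,
\begin{equation}\label{eq:chi}
\bE\,e^{8\tau^2(\chi-1)_+}\le C.
\end{equation}

\emph{Mean.} By (F4), $\tail(\tau-a)\le\tail(\tau)e^{(\tau+1)a}$ for $a\ge0$. The union bound and~\eqref{eq:chi} give
\begin{equation}\label{eq:mean}
m(t)\le J'\,\bE\tail(\tau/\chi)\le C\beta.
\end{equation}

\emph{Variance.} Replacing $b$ by $b+e$ changes the half-space $\{z:b^\top z>t\}$ on a set whose measure is, to first order, the density of $b^\top Z$ at $t$ times $\bE[\,|e^\top Z|\mid b^\top Z=t]$. This product is at most $|e|\,\psi(t/|b|)/t$, where $\psi(s)=(s^2+s)\varphi(s)$. Apply this to the vectors $R^\top v_i/\sqrt d$, whose norms $\sigma_i$ are distributed as $\chi$. It follows that $\Pi_t$ is Lipschitz and that, almost everywhere,
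\[
|\nabla\Pi_t(R)|^2\le\frac{\|V\|_{\rm op}^2}{d\,t^2}\sum_i\psi(t/\sigma_i)^2 .
\]
We have $\psi(t/\chi)\le\psi(\tau)e^{t^2(\chi-1)_+}$, because $\psi$ decreases on $[2,\infty)$ and $1-\chi^{-2}\le2(\chi-1)$. Also $\psi(\tau)\le C\tau^3\beta/J'$ by (F4). Now (F2), \eqref{eq:frame} and~\eqref{eq:chi} give
\begin{equation}\label{eq:var}
\bV\,\Pi_t(R)\le C(\beta\tau^2/d)^2.
\end{equation}

\emph{Gap.} By the central limit theorem, $\chi\in[1,1+d^{-1/2}]$ with probability at least $1/4$. Fix such a value and put $s=\tau/\chi$ and $s'=\tau'/\chi$. Given $X_i=\xi\in(s,s']$, the variable $X_j$ is normal with mean $\xi\,v_i^\top v_j$ and variance at most $1$. Hence
\[
\bP(X_j>s\mid X_i=\xi)\le2\tail(s-\xi\,v_i^\top v_j)\le C\tail(\tau)\,e^{3\tau^2|v_i^\top v_j|}.
\]
The events $\{s<X_i\le s',\ X_j\le s\text{ for all }j\ne i\}$ are disjoint. Summing their probabilities and using~\eqref{eq:frame},
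\[
\bP\bigl(s<\max_iX_i\le s'\bigr)\ge J'\,\bP(s<X_1\le s')\,(1-C\beta).
\]
Moreover $\bP(s<X_1\le s')\ge\delta s\,\varphi(\tau')\ge c\,\delta\tau^2\tail(\tau)$. For small $c_0$ we conclude that
\begin{equation}\label{eq:gap}
m(\tau)-m(\tau')\ge cK\beta\tau^2/d.
\end{equation}

\emph{Test.} Let the hidden matrix $\tilde R$ be either $R$ or $(1+\delta)R$. Let $A$ be block diagonal, with blocks $V\tilde R/(\tau'\sqrt d)$ and the scalar $1/\tail^{-1}(\alpha)$. A query to $A$ takes one query to $\tilde R$. The failure probability is $\Pi=\alpha+(1-\alpha)\Pi_t(R)$, with $t=\tau'$ under the first hypothesis and $t=\tau$ under the second.

For small $c_0$, \eqref{eq:mean} and~\eqref{eq:var} show that, with probability at least $0.98$,
\[
\alpha\le\Pi\le2\alpha\qquad\text{and}\qquad|\Pi_t(R)-m(t)|\le C\beta\tau^2/d.
\]
On this event an $\eps$-accurate estimator has, with probability at least $3/4$, an error of at most $2\eps\alpha\le(2/c_0)\beta\tau^2/d$. For large $K$, the gap~\eqref{eq:gap} exceeds four times the sum of these two errors. Comparing the estimate with the midpoint of the two values $\alpha+(1-\alpha)m(t)$ therefore identifies the hypothesis with probability at least $0.7$.

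Apply Lemma~\ref{lem:kl} with a single block and $\kappa=(1+\delta)^2-1\le3K/d$. Together with~\eqref{eq:pinsker}, it gives $N^*\ge d/(18K^2)$.
\end{proof}

\paragraph{One hidden dominant constraint}
The second construction shows that the condition on $N$ in Theorem~\ref{thm:upper} cannot be dropped.

\begin{theorem}\label{thm:burnin}
If $\min\{n,J\}\ge\ell^2$, then $N^*\ge c\,\ell^2/\log^2\ell$.
\end{theorem}
\begin{proof}
Put $d=\lfloor\ell^2\rfloor$, $\tau=\sqrt\ell$ and $\delta=8\log\ell/\ell$. We may assume that $\ell$ is large and $N^*\le d$. Let $A=R/(\tau\sqrt d)$. Under the first hypothesis $R$ is a $d\times d$ Gaussian matrix. Under the second, one uniformly random row is also multiplied by $1+\delta$.

Before this multiplication, all row norms lie within a factor $1\pm\delta/8$ of $\sqrt d$, except with probability $2de^{-cd\delta^2}\le0.02$. On this event $\Pi=e^{-\ell/2+O(\log\ell)}$ lies in $[\alpha,1/4]$ under both hypotheses. Under the first, $\Pi\le d\,\tail(\tau/(1+\delta/8))$. Under the second, $\Pi\ge\tail(\tau/(1+3\delta/4))$. By (F4), the second bound exceeds the first by a factor of at least $e^{\ell\delta/2}/d\ge2$. An $\eps$-accurate estimator thus distinguishes the hypotheses.

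Apply Lemma~\ref{lem:kl} to the partition into single rows, with $\kappa\le3\delta$. By convexity, the divergence between the hypotheses is at most $\kappa^2N^*/2$. Now~\eqref{eq:pinsker} gives $N^*\ge c/\delta^2$.
\end{proof}

\paragraph{Non-adaptive estimators}
For trace estimation, the rate $1/N$ is available without adaptivity~\cite{hutch}. For failure probabilities it is not.

\begin{theorem}\label{thm:nonadaptive}
Let $d=\lceil\ell^2/\eps^2\rceil$, $n\ge d$ and $J\ge d^2$. An $\eps$-accurate estimator that chooses all its forward and adjoint queries before seeing any answer needs $N\ge c\,\ell^2/\eps^2$ queries.
\end{theorem}
\begin{proof}
Fix a large constant $K$. We may assume that $d$ is large in terms of $K$, and that $N\le d$. Put $\delta=K/\sqrt d$, $1+\kappa=(1+\delta)^2$ and $\tau^2=\ell/3$. Let $R$ be a $d^2\times d$ matrix with independent centered normal entries. Their variance is $1/d$, except in a uniformly random row $i^*$, where it is $1$ under the first hypothesis and $1+\kappa$ under the second. Let $A=R/(\tau\sqrt d)$, and let $\sigma\sqrt d$ be the norm of row $i^*$ of $R$.

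With probability at least $0.98$, $\sigma$ is within $\delta/4$ of $1$ or of $1+\delta$, respectively, and all other rows of $R$ have norm at most $2$. Then $\sigma\in[0.9,1.1]$, and $\Pi$ exceeds $\tail(\tau/\sigma)$ by at most $d^2e^{-\ell d/24}\le\eps\alpha/10$. By (F4), $\tail(t)\ge\frac12e^{-t^2/2-t}$ for $t\ge0$. Since $\ell\ge\log8$, this gives $\tail(\tau/\sigma)\ge\alpha$. Also $\tail(\tau/\sigma)\le\tail(3/4)<0.23$, so $\Pi\in[\alpha,1/4]$.

On $[0.9,1.1]$, the derivative of $\log\tail(\tau/\sigma)$ in $\sigma$ is at least $\tau^2/\sigma^3\ge\ell/4$. The values of $\tail(\tau/\sigma)$ under the two hypotheses therefore differ by a factor of at least $e^{\ell\delta/8}\ge e^{K\eps/9}$. For large $K$ the estimator distinguishes them.

To bound the divergence, fix the queries and reveal $i^*$ together with the answers. By rotation invariance, we may suppose that the forward queries reveal the first $N$ columns of $R$. The adjoint queries reveal $O$ times each other column, where $O$ is a fixed matrix with $N$ orthonormal rows. Given $i^*$, the columns are independent.

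Multiplying one normal variance by $1+\kappa$ has divergence at most $\kappa^2/4$, so the full columns contribute at most $N\kappa^2/4$. Let $o$ be column $i^*$ of $O$. Each projected column has covariance $I/d+(1-1/d)oo^\top$, to which the second hypothesis adds $\kappa oo^\top$. This multiplies one eigenvalue by $1+\kappa\vartheta$, where $\vartheta\le\min\{1,d|o|^2\}$. Since $\bE|o|^2=N/d^2$, we have $\bE\vartheta^2\le N/d$, and the projected columns contribute at most $N\kappa^2/4$ in total. By~\eqref{eq:pinsker}, $N\ge1/(2\kappa^2)\ge d/(18K^2)$.
\end{proof}

\subsection{The Optimal Number of Queries}

\begin{theorem}\label{thm:complexity}
Let $\min\{n,J\}\ge\lambda^2$. If $\eps\le1/(\lambda\log\lambda)$, then, with absolute constants,
\[
N^*=\Theta\Bigl(\min\Bigl\{n,\ J,\ \frac{\log(J/\alpha)}{\eps}\Bigr\}\Bigr).
\]
If $J\le\alpha^{-a}$ for a fixed $a$, then for every $\eps\le1/4$ the value of $N^*$ is $\min\{n,J,\lambda^2+\lambda/\eps\}$ up to a factor $O_a(\log^2\lambda)$.
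\end{theorem}
\begin{proof}
Every admissible matrix has $\Lambda\le\lambda$. Theorems~\ref{thm:unbiased} and~\ref{thm:upper}, Chebyshev's inequality, and the option of reading all of $A$ give
\[
N^*\le\min\{n,\ J,\ C\lambda/\eps+C\lambda^2\log\lambda\}.
\]
The hypothesis forces $J\ge5$, and so $\log\lambda\ge1$. The first claim now follows from Theorem~\ref{thm:lower}. For the second, use Theorem~\ref{thm:lower} when $\eps\le1/\lambda$. Otherwise use Theorem~\ref{thm:burnin} and $\ell\le\lambda\le(1+a)\ell$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a linear grid model with Gaussian uncertainty, the optimal relative error after $N$ power flow solutions is of order $\log(J/\Pi)/N$, in the range described by Theorem~\ref{thm:complexity}. The logarithmic dependence on the number of constraints sought in~\cite{lm} is thus attainable and cannot be improved, and adaptivity reduces the cost of accuracy $\eps$ from order $\eps^{-2}$ to order $\eps^{-1}$.

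These results count model evaluations. The remaining arithmetic is linear in $n$ and $J$, but the reduced model is still integrated at the Monte-Carlo rate. This is consistent with the $\Omega(J/\eps^2)$ bound of~\cite{bringmann} for unions accessed through sampling and membership tests. Our lower bounds concern methods that use the model as a black box. We have not optimized the constants or run numerical experiments. It remains open whether the same rate holds for non-Gaussian injections.

\end{document}
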